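\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{namedassumption}[1]
{\par\medskip\noindent\textbf{Assumption [#1].}\ }{\par\medskip}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Os}{O_{\star}}
\newcommand{\os}{o_{\star}}

\title{Two Moments Suffice:\\
A Short Proof of the Second-Order Expansion\\
of Invariant-Measure Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
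\maketitle

\begin{abstract}
We give a short proof of Yano's second-order stochastic expansions for
averages and decision rules based on an invariant measure of a data-dependent
diffusion. The theorem is proved under its original hypotheses, with
remainders of order $o(a_n^2)$ in every $L^p$, where $a_n$ is the estimation
rate.

In normal coordinates for the torsion-free connection of the precontrast, the
leading part of the drift is affine to second order. Testing stationarity
against linear and quadratic functions then determines the mean and covariance
of the invariant measure, and both expansions follow from these by Taylor's
formula. The argument needs no Ornstein--Uhlenbeck approximation, no Poisson
equation, and no moment of the invariant measure beyond the second.
\end{abstract}

\section{Introduction}

Take $n$ independent observations from an exponential family with expectation
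parameter $\theta\in\R^{\mathrm p}$, log likelihood $\ell_n$, and Fisher
information $g$ per observation. If $\bar T_n$ is the average of the
sufficient statistic, then $g^{-1}\dd\ell_n=n(\bar T_n-\theta)$. The diffusion
\[
  \dd\theta_t=\tfrac12\,g^{-1}\dd\ell_n(\theta_t)\,\dd t
  +\sigma(\theta_t)\,\dd B_t,
  \qquad \sigma\sigma^{\mathsf T}=g^{-1},
\]
driven by a standard Brownian motion $B$, therefore has an affine drift. Let
$\mu_n$ be an invariant probability measure, and disregard boundary terms for
the purpose of this illustration. Stationarity applied to linear and quadratic
functions gives
\begin{equation}
  \mu_n(\theta)=\bar T_n,
  \qquad
  \mu_n\bigl((\theta-\bar T_n)^{\otimes2}\bigr)=n^{-1}\mu_n(g^{-1}).
  \label{eq:toy}
\end{equation}
These two moments are all that a second-order Taylor expansion of
$\mu_n(f)=\int f\,\dd\mu_n$ involves.

Yano~\cite{Yano} studies a much larger class of estimators. The parameter
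ranges over a manifold, the score is replaced by a random one-form that need
not be exact, and the diffusion has an arbitrary temperature and an additional
drift. The main result, \cite[Theorem~4.1]{Yano}, expands $\mu_n(f)$ and the
minimizer of the $\mu_n$-averaged loss to second order. The bias formulas and
bias corrections of that paper are deduced from it. The original proof, which
is the only one we know of, perturbs an Ornstein--Uhlenbeck generator and
iterates its Poisson equation.

We show that the calculation \eqref{eq:toy} proves the general theorem. The
role of the expectation parameter is played by any chart that is normal at the
true parameter for the connection $D^{(-1)}$ of the precontrast. In such a
chart the quadratic term of the limiting drift vanishes. The equations for the
first two moments then close, up to an error that the second moment itself
controls.

Several ideas used here have a history. Dieuleveut, Durmus and Bach~\cite{DDB}
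derive moments of the invariant law of stochastic gradient descent from
stationarity. Related expansions are given by Brosse, Durmus and
Moulines~\cite{BDM} for Langevin algorithms, by Durmus, Jim\'enez, Moulines and
Said~\cite{DJMS} on manifolds, and by Li and Wu~\cite{LW}, who combine cutoffs
with second-moment control. Woodroofe~\cite{Woodroofe} and Weng~\cite{Weng}
expand posterior distributions by applying Stein's identity after a
data-dependent change of variables. Locating a minimizer by comparison with an
explicit candidate is a standard use of convexity; see Hjort and
Pollard~\cite{HP}.

On the geometric side, precontrasts and their connections were introduced by
Henmi and Matsuzoe~\cite{HM}, extending Eguchi~\cite{Eguchi}. On a dually flat
manifold, the gradient flow of the canonical divergence is linear in suitable
affine coordinates (Fujiwara and Amari~\cite{FA}), and Ay and Amari~\cite{AA}
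relate gradients of divergences to inverse exponential maps. Our choice of
chart is a second-order, local version of this principle. No theorem from
these works, or from~\cite{Yano}, is assumed in the proof.

Sections~\ref{sec:setup} and~\ref{sec:geometry} recall the framework
of~\cite{Yano}, as far as it is needed to state the theorem.
Section~\ref{sec:theorem} gives the statement and compares the two arguments.
Section~\ref{sec:proof} contains the proof.

\section{Statistical Setup}
\label{sec:setup}

\subsection{One-form, generator and invariant measure}

The parameter space $\Theta$ is a compact connected smooth manifold of
dimension $\mathrm p$, possibly with smooth boundary. It carries a Riemannian
metric $g=\ip{\cdot,\cdot}$, with distance $d$ and Laplace--Beltrami operator
$\Delta$. The data have law $P_{n,\theta_0}$, where $\theta_0$ belongs to the
interior $\Theta^\circ$. They determine a smooth one-form $\Psi_n$ on
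$\Theta$, whose value at each point is measurable.

Given a deterministic rate $a_n\downarrow0$, a temperature $\tau\ge0$ and a
smooth vector field $V$, put
\[
  L_n\varphi:=\tfrac12\bigl\{\tau\Delta\varphi+V\varphi
  -a_n^{-2}\,\dd\varphi[g^{-1}\Psi_n]\bigr\}.
\]
Let $\mu_n$ be an invariant probability measure, depending measurably on the
data, of the normally reflected process generated by $L_n$. Reflection does
not act on functions supported in the interior, so It\^o's formula and
invariance give
\begin{equation}
  \mu_n(L_n\varphi)=0,\qquad \varphi\in C_c^\infty(\Theta^\circ).
  \label{eq:stationary}
\end{equation}
We use nothing else about the process.

\subsection{Loss and decision rule}

Decisions take values in a compact smooth manifold $Z$, possibly with
boundary.

\begin{definition}
A \emph{loss} is a continuous function $W:\Theta\times Z\to\R$ with the
following properties. Each $W(\theta,\cdot)$ has exactly one minimizer
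$m(\theta)$, and $m(\Theta^\circ)\subset Z^\circ$. The function $W$ is smooth
near the graph of $m$, and the Hessian $\partial_z^2W$ is positive definite on
that graph.
\end{definition}

We fix a loss $W$ and let $\widehat z_n$ be any measurable minimizer of
$z\mapsto\mu_n(W(\cdot,z))$.

\section{Geometry and Assumptions}
\label{sec:geometry}

\subsection{Notation}

Expectations and the norms $\|\cdot\|_p$ refer to $P_{n,\theta_0}$. We write
$A_n=\Os(b_n)$ if $\|A_n\|_p=O(b_n)$ for all finite $p$, and $A_n=\os(b_n)$ if
$\|A_n\|_p=o(b_n)$ for all finite $p$. These are the symbols
$O_{L^{\infty-}(\theta_0)}$ and $o_{L^{\infty-}(\theta_0)}$ of~\cite{Yano}. By
H\"older's inequality they multiply like the ordinary $O$ and $o$. Square
brackets denote contraction of tensors, and $X,Y,U$ are vector fields on
$\Theta$.

\subsection{Precontrast geometry}

We fix a \emph{precontrast} inducing $g$. This is a family of one-forms
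$\Psi^{\theta}$, $\theta\in\Theta$, such that each function
$\Psi[Y](\theta_1,\theta_2):=\Psi^{\theta_2}[Y](\theta_1)$ is smooth and
satisfies $\Psi[Y]=0$ and $U^{(1)}\Psi[Y]=\ip{Y,U}$ on the diagonal. The
superscript indicates the argument on which a vector field acts.
Differentiating $\Psi[Y]=0$ along the diagonal shows that, there,
\begin{equation}
  \ip{Y,U}=-U^{(2)}\Psi[Y].
  \label{eq:metric}
\end{equation}
Two connections are defined by the diagonal values
\begin{equation}
  \ip{D^{(1)}_XY,U}:=-X^{(1)}U^{(2)}\Psi[Y],
  \qquad
  \ip{Y,D^{(-1)}_XU}:=-X^{(2)}U^{(2)}\Psi[Y].
  \label{eq:connections}
\end{equation}
Their Leibniz rules follow from \eqref{eq:metric}, and differentiating
\eqref{eq:metric} along the diagonal gives
\begin{equation}
  X\ip{Y,U}=\ip{D^{(1)}_XY,U}+\ip{Y,D^{(-1)}_XU}.
  \label{eq:duality}
\end{equation}
Since coordinate derivatives commute, the Christoffel symbols $\Gamma^k_{ij}$
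of $D^{(-1)}$ are symmetric in $i,j$. We write
$\Delta^{(-1)}f:=(D^{(-1)}\dd f)[g^{-1}]$.

\subsection{Loss geometry}

The map $m$ is continuous, because its graph is closed and $Z$ is compact. On
$\Theta^\circ$ it solves
\begin{equation}
  \partial_zW(\theta,m(\theta))=0,
  \label{eq:critical}
\end{equation}
so it is smooth there by the implicit function theorem. Following~\cite{Yano},
set
\begin{equation}
  D^W_XY:=-(\partial_z^2W)^{-1}X^{(1)}Y^{(1)}\partial_zW
  \big|_{(\theta,m(\theta))}\in T_{m(\theta)}Z
  \label{eq:DW}
\end{equation}
and, for a smooth function $\gamma$ on $Z$,
\begin{equation}
  \Delta^W\gamma:=\sum_{i,j}g^{ij}\bigl\{\partial_i\partial_j(\gamma\circ m)
  -\dd\gamma[D^W_{\partial_i}\partial_j]\bigr\}.
  \label{eq:DeltaW}
\end{equation}
Differentiating \eqref{eq:critical} gives
$D^W_X(hY)=(Xh)\,\dd m[Y]+hD^W_XY$ for smooth functions $h$. Hence
$XY(\gamma\circ m)-\dd\gamma[D^W_XY]$ is tensorial in $X$ and $Y$, and
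\eqref{eq:DeltaW} may be evaluated in any chart.

\subsection{Assumptions}

\begin{namedassumption}{A1}
In some chart around $\theta_0$, for all indices $i,j,k$ and all finite $p$,
\begin{gather*}
  \Psi_n[\partial_i](\theta_0)=\Os(a_n),
  \qquad
  \partial_i\{\Psi_n[\partial_j]\}(\theta_0)-g_{ij}(\theta_0)=\os(a_n^{1/2}),\\
  \lim_{s\downarrow0}\limsup_{n\to\infty}
  \Bigl\|\sup_{d(\theta,\theta_0)\le s}
  \bigl|\partial_i\partial_j\{(\Psi_n-\Psi^{\theta_0})[\partial_k]\}(\theta)
  \bigr|\Bigr\|_p=0.
\end{gather*}
\end{namedassumption}

\begin{namedassumption}{A2}
For some $\kappa\in(0,1)$, the balls
$B_n:=\{\theta:d(\theta,\theta_0)<a_n^\kappa\}$ satisfy
$\E[\mu_n(B_n^c)]=O(a_n^L)$ for all $L>0$.
\end{namedassumption}

The expansions are expressed through the random tensors
\[
  \zeta_n:=-a_n^{-1}g^{-1}\Psi_n,
  \qquad
  \ip{\Upsilon_n[X],Y}:=\ip{X,Y}-X\{\Psi_n[Y]\}+\Psi_n[D^{(1)}_XY].
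\]
The first line of [A1] gives
\begin{equation}
  \zeta_n(\theta_0)=\Os(1),\qquad \Upsilon_n(\theta_0)=\os(a_n^{1/2}).
  \label{eq:orders}
\end{equation}
The tail mass $\omega_n:=\mu_n(B_n^c)$ satisfies $\omega_n^p\le\omega_n$ for
$p\ge1$, so [A2] gives
\begin{equation}
  \omega_n=\os(a_n^4).
  \label{eq:tail}
\end{equation}

\section{Second-Order Stochastic Expansion}
\label{sec:theorem}

For an $\R^{\mathrm q}$-valued function $f$ that is smooth on $\Theta^\circ$,
let
\begin{equation}
\begin{aligned}
  \mathcal M_nf:={}&f+a_n\,\dd f\bigl[\zeta_n+\Upsilon_n[\zeta_n]\bigr]\\
  &+a_n^2\Bigl\{\dd f[V]+\tau\Delta f+\frac{1-\tau}2\Delta^{(-1)}f
  +\frac12(D^{(-1)}\dd f)[\zeta_n^{\otimes2}-g^{-1}]\Bigr\}.
\end{aligned}
\label{eq:M}
\end{equation}

\begin{theorem}[{Yano~\cite[Theorem~4.1]{Yano}}]
\label{thm:main}
Suppose that [A1] and [A2] hold, and fix
$f\in C^\infty(\Theta;\R^{\mathrm q})$ and
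$\gamma\in C^\infty(Z;\R^{\mathrm q})$. Then
\begin{align}
  \mu_n(f)&=(\mathcal M_nf)(\theta_0)+\os(a_n^2),
  \label{eq:main-average}\\
  \gamma(\widehat z_n)&=\bigl(\mathcal M_n(\gamma\circ m)\bigr)(\theta_0)
  -\frac{\tau a_n^2}2(\Delta^W\gamma)(\theta_0)+\os(a_n^2).
  \label{eq:main-decision}
\end{align}
\end{theorem}

\begin{remark}
The proof uses [A2] only through the weaker condition \eqref{eq:tail}. For
\eqref{eq:main-average} it needs only $\omega_n=\os(a_n^2)$.
\end{remark}

\subsection{Relation to the existing proof}

The proof in \cite[Section~7]{Yano} rests on four auxiliary results. Each is
shortened or removed here.

Proposition~7.1 there decomposes the rescaled generator, in Levi--Civita
normal coordinates, into an Ornstein--Uhlenbeck operator, a correction with
quadratic drift, and a remainder. In our chart the quadratic drift is absent
(Lemma~\ref{lem:drift}), and the generator is not decomposed.

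Proposition~7.2 bounds all polynomial moments of the rescaled measure by a
family of Lyapunov functions, using a separate cutoff for each exponent $p$. We
need only the second moment. Its bound is the trace of the equation that also
identifies the covariance.

Proposition~7.3 inverts the Ornstein--Uhlenbeck operator on polynomials and
applies the resulting perturbation identity twice. We invert no operator, and
solve the two moment equations by substitution
(Proposition~\ref{prop:moments}).

Lemma~7.4 constructs an auxiliary minimizer, which is compared with
$\widehat z_n$ and afterwards bounded and expanded. We compare $\widehat z_n$
with an explicit point by one convexity inequality.

We retain three devices from \cite[Section~7.3]{Yano}: moving the tail mass to
$\theta_0$, expanding about the barycentre, and confining the decision to a
neighborhood on which the loss is strongly convex.

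\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

We abbreviate $a=a_n$, $r=a_n^\kappa$, $\zeta=\zeta_n(\theta_0)$ and
$\Upsilon=\Upsilon_n(\theta_0)$. The letters $c,C$ denote positive constants
that depend on neither $n$ nor the data. Throughout, $n$ exceeds a
deterministic threshold.

\subsection{Local approximation of the drift}

Start from a chart $u$ centered at $\theta_0$ with
$g_{ij}(\theta_0)=\delta_{ij}$, and set
$x^k:=u^k+\frac12\sum_{i,j}\Gamma^k_{ij}(\theta_0)u^iu^j$. The symmetry of
$\Gamma^k_{ij}$ gives $D^{(-1)}\dd x^k=0$ at $\theta_0$. From now on we
identify points with their $x$-coordinates and compute in this chart, where
\begin{equation}
  \theta_0=0,\qquad g(0)=I,\qquad \Gamma(0)=0.
  \label{eq:chart}
\end{equation}
Fix a closed coordinate ball $K\subset\Theta^\circ$ centered at $0$, of radius
at most $1$. For large $n$ we have $a\le r$, $B_n\subset\{|x|<2r\}$ and
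$\{|x|\le3r\}\subset K$.

\begin{lemma}
\label{lem:drift}
There is a random variable $\rho_n=\os(1)$ such that $\xi_n:=g^{-1}\Psi_n$
satisfies
\[
  \bigl|\xi_n(x)-(x-a\zeta-\Upsilon x)\bigr|\le\rho_n|x|^2,
  \qquad |x|\le3r.
\]
\end{lemma}

\begin{proof}
By definition, $\xi_n(0)=-a\zeta$. By \eqref{eq:duality},
\[
  \ip{Y,D^{(-1)}_X\xi_n}=X\{\Psi_n[Y]\}-\Psi_n[D^{(1)}_XY]
  =\ip{Y,X-\Upsilon_n[X]}.
\]
Since $\Gamma(0)=0$, the Jacobian of $\xi_n$ at $0$ is $I-\Upsilon$. It remains
to show that $\sup_{|x|\le3r}|\partial^2\xi_n|=\os(1)$.

Put $\xi(x,y):=(g^{-1}\Psi^y)(x)$. At $y=x$ we have $\xi=0$, while
\eqref{eq:metric} and \eqref{eq:connections} read $\partial_y\xi=-I$ and
$\partial_y^2\xi=-\Gamma(x)$. Taylor's formula in the \emph{second} variable
therefore gives
\[
  \xi(x,0)=x-\tfrac12\Gamma(x)[x,x]+O(|x|^3)=x+O(|x|^3).
\]
Thus the second derivatives of the smooth map $\xi(\cdot,0)$ vanish at $0$ and
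are $O(r)$ on $\{|x|\le3r\}$.

In the chart of [A1], the value and first derivatives of
$\Psi_n-\Psi^{\theta_0}$ at $\theta_0$ are $\os(1)$. So is the supremum of its
second derivatives over any deterministic sequence of balls shrinking to
$\theta_0$. Its $C^2$ norm on such balls is therefore $\os(1)$. This property
is preserved by a fixed change of chart and by multiplication by $g^{-1}$, so
it holds for $\xi_n-\xi(\cdot,0)$.
\end{proof}

\subsection{Expansion of invariant averages}

Let $\nu:=\mu_n(\,\cdot\cap B_n)+\omega_n\delta_{\theta_0}$. This is a
probability measure on $B_n$, and
\begin{equation}
  |\mu_n(h)-\nu(h)|\le2\omega_n\|h\|_\infty
  \label{eq:truncation}
\end{equation}
for every bounded measurable $h$. Denote its mean and covariance by
$\bar x:=\nu(x)$ and $\Sigma:=\nu((x-\bar x)^{\otimes2})$, and put
$v^k:=(V^k+\tau\Delta x^k)(0)$.

\begin{proposition}
\label{prop:moments}
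We have
\[
  \bar x=a(\zeta+\Upsilon\zeta)+a^2v+\os(a^2),
  \qquad
  \Sigma=\tau a^2I+\os(a^2).
\]
\end{proposition}

\begin{proof}
Fix a smooth function $\chi$ on $\R^{\mathrm p}$ that equals $1$ on
$\{|x|\le2\}$ and is supported in $\{|x|<3\}$. For a fixed polynomial
$\varphi$, set $\varphi_n:=\chi(x/r)\varphi\in C_c^\infty(\Theta^\circ)$. Its
first and second derivatives are $O(r^{-1})$ and $O(r^{-2})$, while
$\sup_{|x|\le3r}|\xi_n|=\Os(r)$ by Lemma~\ref{lem:drift} and
\eqref{eq:orders}. As $a\le r$, it follows that
$\|a^2L_n\varphi_n\|_\infty=\Os(1)$. Now \eqref{eq:stationary},
\eqref{eq:truncation} and \eqref{eq:tail} give
$\nu(a^2L_n\varphi_n)=\os(a^2)$. Since $\varphi_n=\varphi$ on $B_n$, this says
\begin{equation}
  \nu(\dd\varphi[\xi_n])
  =a^2\nu(\tau\Delta\varphi+V\varphi)+\os(a^2)
  =a^2(\tau\Delta\varphi+V\varphi)(0)+\os(a^2).
  \label{eq:balance}
\end{equation}

Write $M:=\nu(x^{\otimes2})$, $S:=\operatorname{tr}M$ and
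$\lambda:=\min\{\kappa,1/2\}$. Note that $|\bar x|^2\le S\le1$ and
$|\Upsilon|+2r\rho_n=\Os(a^\lambda)$. Taking $\varphi=x^i$ and
$\varphi=x^ix^j$ in \eqref{eq:balance} and inserting Lemma~\ref{lem:drift}, we
obtain
\begin{align}
  \bar x&=a\zeta+\Upsilon\bar x+a^2v+\os(1)S+\os(a^2),
  \label{eq:first}\\
  2M&=a(\zeta\otimes\bar x+\bar x\otimes\zeta)+2\tau a^2I
  +\Os(a^\lambda)S+\os(a^2).
  \label{eq:second}
\end{align}
Take the trace of \eqref{eq:second} and use
$2a\,\zeta\cdot\bar x\le a^2|\zeta|^2+S$. This gives $S\le A+\eta S$ with
nonnegative $A=\Os(a^2)$ and $\eta=\Os(a^\lambda)$. If $\eta\le1/2$, then
$S\le2A$. Otherwise $S\le1\le(2\eta)^{2/\lambda}$. Hence
\[
  S\le2A+(2\eta)^{2/\lambda}=\Os(a^2).
\]
In particular $\bar x=\Os(a)$, and \eqref{eq:first} with \eqref{eq:orders}
improves this to $\bar x=a\zeta+\os(a^{3/2})$. Substitute the latter into the
right-hand sides of \eqref{eq:first} and \eqref{eq:second}. The first becomes
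the asserted expansion of $\bar x$. The second becomes
$M=a^2(\zeta^{\otimes2}+\tau I)+\os(a^2)$, which gives the expansion of
$\Sigma=M-\bar x^{\otimes2}$.
\end{proof}

Let $\Delta_0:=\sum_i\partial_i^2$. For $F\in C^3(K)$ and $x\in B_n$, both $x$
and $\bar x$ lie within $2r$ of $0$, so
\[
  \bigl|F(x)-F(\bar x)-\partial F(\bar x)[x-\bar x]
  -\tfrac12\partial^2F(0)[(x-\bar x)^{\otimes2}]\bigr|
  \le Cr\|F\|_{C^3(K)}|x-\bar x|^2.
\]
Integrating against $\nu$ yields
\begin{equation}
  \Bigl|\nu(F)-F(\bar x)-\frac{\tau a^2}2\Delta_0F(0)\Bigr|
  \le e_n\|F\|_{C^3(K)},
  \label{eq:taylor}
\end{equation}
where $e_n:=C(|\Sigma-\tau a^2I|+r\operatorname{tr}\Sigma)=\os(a^2)$ by
Proposition~\ref{prop:moments}. This inequality holds for every realization of
the data, so $F$ may be random.

\begin{proof}[Proof of \eqref{eq:main-average}]
We use only that $f$ is continuous on $\Theta$ and smooth on $\Theta^\circ$.
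By \eqref{eq:truncation} and \eqref{eq:taylor},
\begin{equation}
  \mu_n(f)=f(\bar x)+\frac{\tau a^2}2\Delta_0f(0)+\os(a^2).
  \label{eq:average}
\end{equation}
Expand $f(\bar x)$ about $0$ by Proposition~\ref{prop:moments}. With all
functions evaluated at $0$,
\[
  \mu_n(f)=f+a\,\dd f[\zeta+\Upsilon\zeta]
  +a^2\Bigl\{\dd f[v]+\frac12\partial^2f[\zeta^{\otimes2}]
  +\frac\tau2\Delta_0f\Bigr\}+\os(a^2).
\]
At $0$, \eqref{eq:chart} gives $\partial^2f=D^{(-1)}\dd f$ and
$\Delta_0f=\Delta^{(-1)}f$, and the chain rule gives
$\Delta f=\Delta_0f+\sum_k\partial_kf\,\Delta x^k$. The expression in braces is
therefore
\[
  \dd f[V]+\tau\Delta f-\frac\tau2\Delta^{(-1)}f
  +\frac12(D^{(-1)}\dd f)[\zeta^{\otimes2}],
\]
which equals the expression in braces in \eqref{eq:M}.
\end{proof}

\subsection{Expansion of the decision rule}

\begin{proof}[Proof of \eqref{eq:main-decision}]
Work in a chart of $Z^\circ$ around $z_0:=m(\theta_0)$. Choose a small closed
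coordinate ball $G$ centered at $z_0$, and shrink $K$, so that $W$ is smooth
near $K\times G$ with $\partial_z^2W\ge2cI$ there. The point $z_0$ is the only
minimizer of $W(\theta_0,\cdot)$ on the compact space $Z$, and $W$ is uniformly
continuous. After decreasing $c$, we therefore have
$W(\theta,z)\ge W(\theta,z_0)+c$ for $z\notin G$, $\theta\in B_n$ and large
$n$.

Put $Q(z):=\nu(W(\cdot,z))$ and $\varepsilon:=4\omega_n\|W\|_\infty=\os(a^4)$.
The two bounds above, together with \eqref{eq:truncation} and the definition
of $\widehat z_n$, give
\begin{equation}
  \partial^2Q\ge2cI\ \text{ on }G,
  \qquad
  Q\ge Q(z_0)+c\ \text{ off }G,
  \qquad
  Q(\widehat z_n)\le\min_ZQ+\varepsilon.
  \label{eq:Q}
\end{equation}
We compare $\widehat z_n$ with the point
\[
  z^*:=m(\bar x)+\frac{\tau a^2}2\,w,
  \qquad
  w:=\sum_i(D^W_{\partial_i}\partial_i)(\theta_0).
\]
Both $m(\bar x)$ and $z^*$ are within $Cr$ of $z_0$, so they lie in $G$. Apply
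\eqref{eq:taylor} to $F=\partial_zW(\cdot,z^*)$, whose $C^3(K)$ norm is at most
$C$. Then expand $\partial_zW(\bar x,\cdot)$ about $m(\bar x)$, where it
vanishes by \eqref{eq:critical}. This gives
\begin{align*}
  \partial Q(z^*)
  &=\partial_zW(\bar x,z^*)+\frac{\tau a^2}2\Delta_0\partial_zW(0,z^*)
    +\os(a^2)\\
  &=\frac{\tau a^2}2\bigl\{\partial_z^2W(0,z_0)\,w
    +\Delta_0\partial_zW(0,z_0)\bigr\}+\os(a^2).
\end{align*}
The expression in braces is zero by \eqref{eq:DW}. Hence
$\partial Q(z^*)=\os(a^2)$.

If $\varepsilon<c$, then \eqref{eq:Q} forces $\widehat z_n\in G$, and
$t:=|\widehat z_n-z^*|$ satisfies
\[
  ct^2-|\partial Q(z^*)|\,t\le Q(\widehat z_n)-Q(z^*)\le\varepsilon.
\]
Thus $t\le|\partial Q(z^*)|/c+\sqrt{\varepsilon/c}$, and $\gamma$ is Lipschitz
on $G$. If $\varepsilon\ge c$, then
$|\gamma(\widehat z_n)-\gamma(z^*)|\le2\|\gamma\|_\infty\sqrt{\varepsilon/c}$.
In both cases,
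\[
  |\gamma(\widehat z_n)-\gamma(z^*)|
  \le C\bigl(|\partial Q(z^*)|+\sqrt\varepsilon\bigr)=\os(a^2).
\]
Finally, let $f:=\gamma\circ m$. Expanding $\gamma(z^*)$ about $m(\bar x)$ and
using \eqref{eq:average}, we obtain
\begin{align*}
  \gamma(\widehat z_n)
  &=f(\bar x)+\frac{\tau a^2}2\,\dd\gamma_{z_0}[w]+\os(a^2)\\
  &=\mu_n(f)-\frac{\tau a^2}2\bigl\{\Delta_0f(0)-\dd\gamma_{z_0}[w]\bigr\}
    +\os(a^2).
\end{align*}
By \eqref{eq:DeltaW}, the expression in braces is $(\Delta^W\gamma)(\theta_0)$.
Since $f$ is continuous on $\Theta$ and smooth on $\Theta^\circ$,
\eqref{eq:main-average} applies to $\mu_n(f)$, and \eqref{eq:main-decision}
follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Yano}
S.~Yano.
Invariant measures as estimators: second-order stochastic expansions and bias
reduction. arXiv:2609.39355, 2026.

\bibitem{DDB}
A.~Dieuleveut, A.~Durmus and F.~Bach.
Bridging the gap between constant step size stochastic gradient descent and
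Markov chains. \emph{Ann. Statist.} 48 (2020), 1348--1382.

\bibitem{BDM}
N.~Brosse, A.~Durmus and \'E.~Moulines.
The promises and pitfalls of stochastic gradient Langevin dynamics.
arXiv:1811.10072, 2018.

\bibitem{DJMS}
A.~Durmus, P.~Jim\'enez, \'E.~Moulines and S.~Said.
On Riemannian stochastic approximation schemes with fixed step-size.
arXiv:2102.07586, 2021.

\bibitem{LW}
X.~Li and W.~B.~Wu.
Moment-accurate Gaussian mixtures for constant-step stochastic approximation.
arXiv:2610.05595, 2026.

\bibitem{Woodroofe}
M.~Woodroofe.
Integrable expansions for posterior distributions for one-parameter
exponential families. \emph{Statist. Sinica} 2 (1992), 91--111.

\bibitem{Weng}
R.~C.~Weng.
A Bayesian Edgeworth expansion by Stein's identity.
\emph{Bayesian Anal.} 5 (2010), 741--763.

\bibitem{HP}
N.~L.~Hjort and D.~Pollard.
Asymptotics for minimisers of convex processes.
Preprint, 1993; arXiv:1107.3806.

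\bibitem{HM}
M.~Henmi and H.~Matsuzoe.
Geometry of pre-contrast functions and non-conservative estimating functions.
\emph{AIP Conf. Proc.} 1340 (2011), 32--41.

\bibitem{Eguchi}
S.~Eguchi.
Geometry of minimum contrast.
\emph{Hiroshima Math. J.} 22 (1992), 631--647.

\bibitem{FA}
A.~Fujiwara and S.~Amari.
Gradient systems in view of information geometry.
\emph{Physica D} 80 (1995), 317--327.

\bibitem{AA}
N.~Ay and S.~Amari.
A novel approach to canonical divergences within information geometry.
\emph{Entropy} 17 (2015), 8111--8129.

\end{thebibliography}

\end{document}
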